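\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BIT}{\mathrm{BIT}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\ITER}[2]{\mathrm{ITER}[#1]\text{-}\mathrm{VAR}[#2]}
\newcommand{\IND}[2]{\mathrm{IND}[#1]\text{-}\mathrm{VAR}[#2]}

\title{Random access in constant depth:\\ processors, wires, and variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

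\begin{document}
\maketitle

\begin{abstract}
Time on a concurrent-write parallel random access machine (PRAM) corresponds to circuit depth and to the depth of first-order inductive definitions. The classical simulations, however, square the hardware: $P$ processors become $P^2$ wires, and $n^k$ processors become $2k+2$ variables. We remove this loss for machines with logarithmic word size, by treating a memory access as a layer of exact-match attention. We prove that (1) $P^{1+\eps}$ wires and constant depth suffice for one access, and (2) $k+2$ variables suffice for $n^k$ processors, which closes the factor-of-two gap in Immerman's 1989 theorem. We also show that some polynomial overhead is necessary: the randomized wire complexity of element distinctness in depth $d$ is $N^{1+\Theta(1/d)}$.
\end{abstract}

\section{Introduction}

The concurrent-read concurrent-write (CRCW) PRAM is a standard model for designing parallel algorithms. Its running time has two machine-independent descriptions: the depth of circuits with unbounded fan-in \citep{SV84}, and the number of times a first-order formula is iterated \citep{Imm89}. These descriptions carry algorithms into circuits and logic, and carry lower bounds back.

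They describe the number of processors much less precisely. A processor chooses its addresses at run time, while the wiring of a circuit or formula is fixed in advance. The classical simulations deal with this by comparing the address of every reader with the address of every writer.

The same loss recently appeared in the theory of transformers. Simulating attention on $N$ tokens in the Massively Parallel Computation (MPC) model took $N^2$ machines \citep{SHT24}. \citet{LYSAH25} showed that almost linear resources suffice when a query attends only to the keys equal to it, and that such \emph{exact-match attention} can still deliver the messages of any MPC protocol. Their protocol sorts the queries and keys, aggregates over trees of large degree, and returns the answers by reversing its routes.

In this work, we carry out that plan in first-order logic, where exact sorting and counting are impossible. This gives simulations of the PRAM that nearly preserve its hardware.

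\subsection{Parallel machines, circuits, and logic}
\label{sec:prior}

The classical results are the following \citep{SV84,Imm89}; see also \citet[Chapter 5]{Imm99}.
\begin{enumerate}
\item A circuit with $S$ wires and depth $d$ can be evaluated in time $O(d)$ by $O(S)$ processors. An inductive definition with $v$ variables and depth $t$, over a universe of size $n$, can be evaluated in time $O(t)$ by $O(n^v)$ processors.
\item A PRAM with $P$ processors and time $t$ has circuits of depth $O(t)$, whose size is polynomial and at least quadratic in $P$. If $P=O(n^k)$, and the time and word size are $o(\sqrt n)$, it has an inductive definition of depth $O(t)$ with $2k+2$ variables.
\end{enumerate}
A round trip thus preserves time up to a constant factor, but \emph{doubles the exponent of the hardware}.

The usual way to avoid comparing all pairs is to sort the requests \citep{Vis83}. But sorting computes parity, so it has no constant-depth circuits of polynomial size \citep{FSS84}. A PRAM can sort in constant time if gaps are allowed in the output \citep{GZ95,KSS26}, but these algorithms move their items by random access, which is the operation we want to simulate.

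So the question is whether the factor of two reflects real power. Can a fixed wiring simulate random access with constant slowdown and nearly the same hardware?

\subsection{Our contributions}

We show that it can. Throughout, words have $\Theta(\log n)$ bits. The \emph{hardware} of a PRAM bounds its processors, its input length, and the number of cells it writes to.

\begin{theorem}[Informal version of Theorem~\ref{thm:circuits} and Corollary~\ref{cor:immerman}]
Fix $\eps\in(0,1)$. A PRAM with hardware $H$ and time $t$ has deterministic circuits of depth $O(t/\eps^2)$ with $O(tH^{1+\eps})$ wires. A PRAM with $O(n^k)$ processors, input length $O(n^k)$, and time $t\le n^{1/2-\eps}$ has an inductive definition of depth $O(t)$ with $k+2$ variables.
\end{theorem}

Together with the first item of Section~\ref{sec:prior}, this shows that the number of variables and the exponent of the number of processors agree up to an \emph{additive} two. For iterations of unrestricted length, we determine exactly how many variables a given amount of hardware requires (Theorem~\ref{thm:logic} and Proposition~\ref{prop:optimal}).

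We also study how the depth must depend on $\eps$. The test case is element distinctness, which $N$ processors solve in constant time.

\begin{theorem}[Informal version of Corollary~\ref{cor:tasks} and Theorem~\ref{thm:lower}]
For every sufficiently large constant $d$, the smallest randomized depth-$d$ circuits for element distinctness on $N$ words have $N^{1+\Theta(1/d)}$ wires. Deterministic circuits with $N^{1+O(1/\sqrt d)}$ wires exist.
\end{theorem}

In particular, no simulation with constant slowdown can have $H^{1+o(1)}$ wires per step.

\subsection{Other related works}

The closest result we know is due to \citet{Ros19}. \citet{LRR17} had left a factor of two in the exponent of the average-case $\AC$ complexity of subgraph isomorphism, also caused by an all-pairs comparison. Rosenthal noted that a sort-merge join is unavailable in $\AC$, and removed the factor by hashing, using concentration in random graphs. Our simulation is deterministic and works on every input. We are not aware of an earlier general simulation of subquadratic size with constant slowdown, or of an earlier improvement to the coefficient of $k$ in Immerman's theorem. With no bound on the number of iterations, \citet{Imm91} showed that $k+1$ variables capture space $O(n^k)$; that result does not preserve parallel time.

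Our construction uses several known ideas. The plan of sorting, aggregating, and reversing is taken from \citet{LYSAH25}, who use the MPC sorting algorithm of \citet{GSZ11}. Approximate prefix sums are due to \citet{GZ95}, following the approximate counting of \citet{Ajt93}. \citet{KSS26} use them for padded integer sorting on a PRAM. It is classical that exact compaction can be routed on a butterfly without congestion \citep{Lei92}. What we add is that approximate ranks computed along a tree can be routed in the same way, and that the entire computation needs only a constant number of index digits beyond those of the data.

Our randomized construction follows the emulation of shared memory by hashing and combining \citep{Ran91}. Our lower bound combines planting and sensitivity, as used by \citet{Ros08}, with a separate treatment of high-degree gates, as in \citet{CR96}.

\section{Preliminaries}

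We write $[n]=\{0,\dots,n-1\}$. Logarithms have base two.

\subsection{Parallel random access machines}

\begin{definition}[PRAM]
On inputs of size $n$, a \emph{(priority CRCW) PRAM} has $P(n)$ processors and words of $w(n)=\Theta(\log n)$ bits. Both numbers are logspace computable from the binary expansion of $n$. Every word is the address of a memory cell, and cells not holding input start at zero. Each processor has a constant number of registers, which initially hold its number, $n$, and zeros. In one step, each processor
\begin{enumerate}
\item reads the cell addressed by its first register;
\item applies a fixed logspace computable function to its registers and the word read, obtaining new register contents and possibly a write request.
\end{enumerate}
Among requests to write to one cell, the lowest-numbered processor wins. The machine halts, and accepts or rejects, when processor $0$ does. It has \emph{hardware} $H(n)\ge n$ if the number of processors, the number of input cells, and the number of distinct cells ever written are each at most $H(n)$.
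\end{definition}

Logspace refers to the length of the operands, and covers the usual arithmetic, shifts, comparisons, and branching. A machine with $P$ processors and time $t$ writes to at most $Pt$ cells.

\subsection{Circuits and first-order logic}

Circuits have AND and OR gates of unbounded fan-in, and negations are free. We measure size in wires. A \emph{randomized} circuit has additional uniformly random input bits. When we compare a PRAM with circuits, its input is $n$ words in the first $n$ cells.

In the logical setting, the input is a structure over a fixed relational vocabulary, with universe $[n]$ and the built-in relations $<$ and $\BIT$. Here $\BIT(x,p)$ says that bit $p$ of $x$ is one. A PRAM receives the truth tables of the input relations in lexicographic order, one bit per cell.

\begin{definition}[First-order iteration]
A \emph{$v$-variable iteration} is a first-order formula $\varphi(R,x_1,\dots,x_{v-1})$ with at most $v$ distinct variables, where $R$ is a new relation symbol of arity $v-1$. Its stages are
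\[
R_0=\emptyset,\qquad R_{m+1}=\{\bar x:\varphi(R_m,\bar x)\}.
\]
A property is in $\ITER{t}{v}$ if some such iteration always reaches a fixed point within $O(t(n))$ stages, and the fixed point contains $(0,\dots,0)$ exactly when the input has the property. It is in $\IND{t}{v}$ if, in addition, $R$ occurs only positively in $\varphi$.
\end{definition}

\section{Hard exact-match attention}

We first set up a language for computing on arrays (Section~\ref{sec:programs}), and then state our main technical result in it (Section~\ref{sec:ema}).

\subsection{First-order programs and approximate prefix sums}
\label{sec:programs}

Let $B=2^\ell$. We work over the small universe $[B]$, with $<$ and $\BIT$, and call its elements \emph{digits}. An index in $[B^s]$ is a tuple of $s$ digits, and digit $0$ is the least significant.

\begin{definition}[Program]
A \emph{program} is a finite sequence of definitions $R_j(\bar x):\Leftrightarrow\varphi_j(\bar x)$, independent of $B$. Each $\varphi_j$ is a first-order formula in the input relations and the earlier $R_i$. The \emph{width} is the maximum of all arities and of the number of free variables of any subformula. The \emph{depth} is the nesting depth of quantifiers, conjunctions, and disjunctions after all definitions are substituted. Connectives may have any arity, and subformulas that mention no input relation have depth zero.
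\end{definition}

Substitution does not increase width, and a formula of width $v$ can be written with $v$ variables by renaming bound variables. A program of width $v$ also gives a circuit of the same depth with $O(B^v)$ wires: use one gate for each subformula and each assignment to its free variables.

We use two known results. Both hold for all sufficiently large $B$.

\begin{fact}[Short strings]
\label{fact:short}
For each logspace predicate on a fixed number of strings, a single first-order formula over $[B]$ evaluates it on strings of at most $\ell^2$ bits, given as unary relations.
\end{fact}

Indeed, a logspace predicate on $m$ bits is decidable in alternating time $O(\sqrt m)$ with a constant number of alternations \citep{Nep70}. Alternating time $O(\log B)$ with a constant number of alternations is first-order definable \citep{BIS90}.

\begin{fact}[Approximate prefix sums]
\label{fact:prefix}
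A single first-order formula over $[B]$, given $a_0,\dots,a_{B-1}\in[B]$, defines the bits of integers $0=\sigma_0,\sigma_1,\dots,\sigma_B$ such that
\[
\sigma_{j+1}-\sigma_j\ge a_j\quad\text{for all }j\in[B],
\qquad \sigma_B\le 2\sum_j a_j .
\]
\end{fact}

\citet[Theorem 4.2]{GZ95} compute such sums deterministically in constant time on a CRCW PRAM with polynomially many processors; see also \citet[Proposition 2.6]{KSS26}. Such computations are first-order definable \citep{Imm89}. The number of variables in this one formula is an absolute constant, and its value will not matter.

An \emph{$s$-array} $X$ is a relation of arity $s+1$, where $X(i,b)$ is bit $b$ of the entry $X[i]$, for $i\in[B^s]$. An entry is either empty or \emph{occupied} by a record with a bounded number of fields of $\floor{\ell^{3/2}}$ bits. For large $B$, any number with a constant number of digits fits in a field, and Fact~\ref{fact:short} applies to records.

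\subsection{Exact match with few variables}
\label{sec:ema}

The exact-match attention of \citet{LYSAH25} averages the values of all matching keys, so it computes majority and is not in $\AC$. We use the variant that returns the first match.

\begin{definition}[Hard exact-match attention]
Each token $i\in[N]$ may hold a query $q_i$, and may hold a key-value pair $(\kappa_i,\nu_i)$. The output for the query $q_i$ is $\nu_j$ for the least $j$ with $\kappa_j=q_i$, or $\bot$ if there is no such $j$.
\end{definition}

The direct formula mentions both $i$ and $j$, so it has width at least $2s$ when $N=B^s$.

\begin{theorem}[Exact match]
\label{thm:ema}
There is an absolute constant $c$ such that the following hold for all fixed integers $s,u,\gamma\ge1$ and all sufficiently large $B$. Consider hard exact-match attention on $N=B^s$ tokens, with queries, keys, and values in $[B^u]$.
\begin{enumerate}
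\item It is computed by a program of width at most $s+c$ and depth at most $csu$.
\item It is computed, with error probability at most $N^{-\gamma}$, by a randomized circuit of depth at most $cs$ with $O(B^{s+c})$ wires.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We radix sort the queries and keys together, leaving gaps. Each pass moves the occupied entries of a sparse array near the front, in order. We assign destinations $\rho(i)$ by applying Fact~\ref{fact:prefix} at every node of a $B$-ary tree. As a result, each aligned block of $B^d$ positions is sent into an interval of length at most $B^{d+1}$. The map
\[
i\longmapsto\bigl(\floor{i/B^d},\ \rho(i)\bmod B^{d+1}\bigr)
\]
is then injective for every $d$. So the records can travel without collisions, exchanging one digit of their source for one digit of their destination in each step. After sorting, each query inspects the next key on its right, and the answers retrace the routes. The full proof is in Appendix~\ref{app:ema}.
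\end{proof}

\section{Random access, circuits, and logic}

A concurrent read is one application of hard exact-match attention, and resolving concurrent writes is another. We use this to simulate PRAMs by circuits (Section~\ref{sec:circuits}) and by iterations (Section~\ref{sec:logic}).

\subsection{Almost linear circuits can simulate PRAMs}
\label{sec:circuits}

\begin{theorem}[Circuits simulate PRAMs]
\label{thm:circuits}
Fix a PRAM with hardware $H$ and time $t$, and a constant $\eps\in(0,1)$. The PRAM is simulated by deterministic circuits of depth $O(t/\eps^2)$ with $O(tH^{1+\eps})$ wires. If $t\le n^{O(1)}$, it is also simulated, with error at most $1/n$, by randomized circuits of depth $O(t/\eps)$ with $O(tH^{1+\eps})$ wires. The constants in the depth bounds depend only on the PRAM.
\end{theorem}

The proof is in Appendix~\ref{app:circuits}. For $P\ge n$ processors and polylogarithmic time, the whole circuit has $O(P^{1+\eps})$ wires, after adjusting $\eps$.

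\subsection{Few variables can simulate PRAMs}
\label{sec:logic}

\begin{theorem}[Iterations simulate PRAMs]
\label{thm:logic}
Let $\alpha\ge1$ and $\beta\ge0$ be real, and let $v$ be an integer. Suppose a property is decided by a PRAM with hardware $O(n^\alpha)$ in time $t(n)$.
\begin{enumerate}
\item If $v>\alpha+1$, the property is in $\ITER{t}{v}$.
\item If $t(n)=O(n^\beta)$ and $v>\alpha+\beta+1$, the property is in $\IND{t}{v}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Choose $B$ so that an element of $[n]$ holds $f$ digits, for a large constant $f$. One step of the machine is a program of width $\alpha f+O(1)$, where the additive term does not depend on $f$. These digits fit into $v-1$ variables over $[n]$. One more variable is enough to modify and copy digits. The full proof is in Appendix~\ref{app:logic}.
\end{proof}

Taking $\alpha=k+\beta$ answers the question of Section~\ref{sec:prior}.

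\begin{corollary}[Processors and variables]
\label{cor:immerman}
Let $k\ge1$ be an integer, and let the input relations have arity at most $k$. A property decided by $O(n^k)$ processors in time $t=O(n^\beta)$, for some $0\le\beta<1/2$, is in $\IND{t}{k+2}$. If $t=O(1)$, it is defined by a first-order sentence with $k+2$ variables.
\end{corollary}

The last assertion follows by unrolling the iteration. The condition in the first part of Theorem~\ref{thm:logic} cannot be relaxed.

\begin{proposition}
\label{prop:optimal}
For each integer $k\ge1$, some property of binary strings is decided by a PRAM with hardware $O(n^k)$ but is not in $\ITER{t}{k+1}$ for any $t$.
\end{proposition}

\begin{proof}
We use the space argument of \citet{Imm91}. An iteration on a relation of arity $k$ can be evaluated in $O(n^k)$ bits of space, by storing two consecutive stages. One processor with $O(n^k)$ words can simulate any Turing machine that uses $O(n^k\log n)$ bits. The claim follows from the space hierarchy theorem.
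\end{proof}

\begin{remark}
The machine in Proposition~\ref{prop:optimal} may take exponential time. The proof also uses our convention that the iterated relation has smaller arity than the number of variables. Without that convention, it rules out $k$ variables.
\end{remark}

\section{Depth and size for matching tasks}

We now apply Theorem~\ref{thm:ema} to concrete tasks, and show that its randomized depth has the optimal order.

\subsection{Almost linear circuits solve matching tasks}

\begin{definition}[Matching tasks]
Let $x_0,\dots,x_{N-1}$ be words of $w=\ceil{3\log N}$ bits. The task $\ED_N$ (element distinctness) asks whether two of them are equal. The task Match2 asks, for each $i$, whether $x_i+x_j\equiv0\pmod{2^w}$ for some $j$. The task $k$-SUM asks, given $k$ lists of $N$ integers of $O(\log N)$ bits, whether one can choose an integer from each list so that the sum is zero.
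\end{definition}

\begin{corollary}
\label{cor:tasks}
Fix $\eps\in(0,1)$ and $k\ge2$. Both $\ED_N$ and Match2 have circuits with $O(N^{1+\eps})$ wires, of depth $O(1/\eps^2)$ if deterministic and $O(1/\eps)$ if randomized. The task $k$-SUM has deterministic constant-depth circuits with $O(N^{\ceil{k/2}+\eps})$ wires.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ema} with $s=\ceil{c/\eps}$, with $B$ the least power of two such that $B^s\ge N$, and with $u=O(s)$. For $\ED_N$, set $q_i=\kappa_i=x_i$ and $\nu_i=i$, and test whether some token receives an index other than its own. For Match2, set $q_i=-x_i\bmod 2^w$ and $\kappa_i=x_i$. For $k$-SUM, use $N^{\ceil{k/2}}$ tokens and $\eps/k$ in place of $\eps$. The keys are the sums from the first $\ceil{k/2}$ lists, and the queries are the negated sums from the others.
\end{proof}

For $\AC$ lower bounds on $k$-SUM, see \citet{Lin26}.

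\subsection{Polynomial overhead is necessary}

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $d\ge1$. Every randomized depth-$d$ circuit that computes $\ED_N$ with error at most $1/3$ has
\[
\Omega\!\left(N^{1+1/(2d)}\big/(\log N)^{d+2}\right)
\]
wires.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A PRAM with hardware $O(N)$ solves $\ED_N$ in constant time: processor $i$ writes $i$ to cell $N+x_i$, reads that cell, and reports any discrepancy. Hence a general simulation with $O(H^{1+\eps})$ wires per step needs depth $\Omega(1/\eps)$ per step. This matches the randomized part of Theorem~\ref{thm:circuits}.

\section{Conclusion and future work}

Random access can be replaced by fixed wiring at the cost of a constant factor in time and an arbitrarily small power of the hardware. As a result, the number of first-order variables determines the exponent of the number of processors up to an additive constant.

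Three questions remain. The deterministic depth per step lies between $\Omega(1/\eps)$ and $O(1/\eps^2)$. We do not know whether $k+1$ variables suffice for $n^k$ processors when the time is constant. Finally, we have treated the standard logarithmic word size, while the classical simulations also allow longer words.

\begin{thebibliography}{99}

\bibitem[Ajtai(1993)]{Ajt93}
M.~Ajtai. Approximate counting with uniform constant-depth circuits. In \emph{Advances in Computational Complexity Theory}, DIMACS Series 13, 1993.

\bibitem[Barrington et~al.(1990)]{BIS90}
D.~A.~M. Barrington, N.~Immerman, and H.~Straubing. On uniformity within $\mathrm{NC}^1$. \emph{J. Comput. Syst. Sci.}, 41, 1990.

\bibitem[Boppana(1997)]{Bop97}
R.~B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inf. Process. Lett.}, 63, 1997.

\bibitem[Chaudhuri and Radhakrishnan(1996)]{CR96}
S.~Chaudhuri and J.~Radhakrishnan. Deterministic restrictions in circuit complexity. In \emph{STOC}, 1996.

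\bibitem[Furst et~al.(1984)]{FSS84}
M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory}, 17, 1984.

\bibitem[Goldberg and Zwick(1995)]{GZ95}
T.~Goldberg and U.~Zwick. Optimal deterministic approximate parallel prefix sums and their applications. In \emph{ISTCS}, 1995.

\bibitem[Goodrich et~al.(2011)]{GSZ11}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem[Immerman(1989)]{Imm89}
N.~Immerman. Expressibility and parallel complexity. \emph{SIAM J. Comput.}, 18, 1989.

\bibitem[Immerman(1991)]{Imm91}
N.~Immerman. $\mathrm{DSPACE}[n^k]=\mathrm{VAR}[k+1]$. In \emph{Structure in Complexity Theory}, 1991.

\bibitem[Immerman(1999)]{Imm99}
N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem[Keppeler et~al.(2026)]{KSS26}
J.~Keppeler, T.~Schwentick, and C.~Spinrath. Work-efficient query evaluation in constant time with PRAMs. arXiv:2301.08178, journal version, 2026.

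\bibitem[Leighton(1992)]{Lei92}
F.~T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.

\bibitem[Li et~al.(2017)]{LRR17}
Y.~Li, A.~Razborov, and B.~Rossman. On the $\AC$ complexity of subgraph isomorphism. \emph{SIAM J. Comput.}, 46, 2017.

\bibitem[Lin(2026)]{Lin26}
H.~Lin. Fine-grained $\AC$ lower bounds for $k$-OV, $k$-XOR, and $k$-SUM via colored subgraph isomorphism. arXiv:2608.08578, 2026.

\bibitem[Liu et~al.(2025)]{LYSAH25}
J.~Liu, H.~Yu, C.~Sanford, A.~Andoni, and D.~Hsu. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001, 2025.

\bibitem[Nepomnja\v{s}\v{c}i\u{\i}(1970)]{Nep70}
V.~A. Nepomnja\v{s}\v{c}i\u{\i}. Rudimentary predicates and Turing calculations. \emph{Soviet Math. Dokl.}, 11, 1970.

\bibitem[Ranade(1991)]{Ran91}
A.~G. Ranade. How to emulate shared memory. \emph{J. Comput. Syst. Sci.}, 42, 1991.

\bibitem[Rosenthal(2019)]{Ros19}
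G.~Rosenthal. Beating treewidth for average-case subgraph isomorphism. arXiv:1902.06380, 2019.

\bibitem[Rossman(2008)]{Ros08}
B.~Rossman. On the constant-depth complexity of $k$-clique. In \emph{STOC}, 2008.

\bibitem[Sanford et~al.(2024)]{SHT24}
C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In \emph{ICML}, 2024.

\bibitem[Stockmeyer and Vishkin(1984)]{SV84}
L.~Stockmeyer and U.~Vishkin. Simulation of parallel random access machines by circuits. \emph{SIAM J. Comput.}, 13, 1984.

\bibitem[Vishkin(1983)]{Vis83}
U.~Vishkin. Implementation of simultaneous memory address access in models that forbid it. \emph{J. Algorithms}, 4, 1983.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:ema}}
\label{app:ema}

In this appendix, the constants in width and depth bounds are absolute. The length of a program, and how large $B$ must be, may depend on $s$, $u$, and $\gamma$.

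Our programs consist of \emph{local steps}. A local step defines each entry of a new array by one of a fixed, finite list of formulas. The formula is applied to entries of earlier arrays, and all the indices involved are formed from one pool of $s+O(1)$ digit variables. The formulas we use are:
\begin{itemize}
\item logspace operations on a bounded number of records and digits (Fact~\ref{fact:short});
\item selecting, among $B$ entries whose indices differ in one digit, the largest one or the first one that passes a logspace test;
\item approximate prefix sums of $B$ such entries (Fact~\ref{fact:prefix}).
\end{itemize}
The other index digits act as parameters, so a local step has width $s+O(1)$ and depth $O(1)$.

Numerical parameters, such as $\ell$ or the position of a digit, are passed to these formulas as additional strings. Each is definable with $O(1)$ variables and mentions no input. An entry can also obtain its own index $i=(i_{s-1},\dots,i_0)$, since bit $b$ of $i$ is $\bigvee_{e<s}\exists p\,(b=e\ell+p\wedge\BIT(i_e,p))$.

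\subsection{Compaction and sorting}

\begin{lemma}[Compaction]
\label{lem:compact}
For an $s$-array $X$ with $m$ occupied entries, there is a strictly increasing map $\rho$ from the occupied indices to $[10^sm]$ such that programs of width $s+O(1)$ and depth $O(s)$ compute the following.
\begin{enumerate}
\item \emph{Push:} the $(s+1)$-array that holds $X[i]$ at $\rho(i)$ and is empty elsewhere.
\item \emph{Pull:} given also an $(s+1)$-array $Z$, the $s$-array that holds $Z[\rho(i)]$ at each occupied index $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $B\ge10^s$. For $0\le d\le s$ and $a\in[B^{s-d}]$, the \emph{level-$d$ block} $a$ consists of the indices $i$ with $\floor{i/B^d}=a$.

\paragraph{Destinations.}
We give each block a weight $W_d[a]$, and each block below level $s$ an offset $\Delta_d[a]$. Let $W_0[i]$ be $1$ if $i$ is occupied and $0$ otherwise. Consider a level-$(d+1)$ block $a$, whose children have weights $w_j=W_d[aB+j]$ for $j\in[B]$. Let $U\ge1$ be the least power of two with $\max_jw_j\le UB/2$. Apply Fact~\ref{fact:prefix} to the digits $a_j=\ceil{w_j/U}$, and set
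\[
\Delta_d[aB+j]=U\sigma_j,\qquad W_{d+1}[a]=U\sigma_B .
\]
The intervals $[U\sigma_j,\,U\sigma_j+w_j)$ are disjoint, are ordered by $j$, and lie in $[0,W_{d+1}[a])$.

If $U=1$, then $U\sum_ja_j=\sum_jw_j$. Otherwise $UB<4\max_jw_j$ by minimality, so
\[
U\sum_ja_j\le\sum_jw_j+UB\le5\sum_jw_j .
\]
In both cases $W_{d+1}[a]\le10\sum_jw_j$. Hence $W_d[a]$ is at most $10^d$ times the number of occupied indices in its block.

Define
\[
\rho_d(i)=\sum_{e<d}\Delta_e\bigl[\floor{i/B^e}\bigr],\qquad \rho=\rho_s .
\]
By induction on $d$, the map $\rho_d$ is strictly increasing on the occupied indices of a level-$d$ block $a$, and takes values in $[W_d[a]]$ there. The case $d=s$ gives the stated properties of $\rho$. The weights, the offsets, and the sum take $O(s)$ local steps.

\paragraph{Routes.}
The difference $\rho-\rho_d$ is constant on each level-$d$ block. So $\rho$ maps the occupied indices of the block injectively into an interval of at most $10^dB^d\le B^{d+1}$ integers. It follows that
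\[
\pi_d(i)=\bigl(\floor{i/B^d},\ \rho(i)\bmod B^{d+1}\bigr)
\]
is injective on the occupied indices. It has $(s-d)+(d+1)=s+1$ digits, and $\pi_s(i)=\rho(i)$.

Let $Y_d$ hold the record $(X[i],\rho(i))$ at $\pi_d(i)$, and be empty elsewhere. One local step gives $Y_0$. For $d<s$, write an index of $Y_d$ as $(a,j,r)$, where $a$ has $s-d-1$ digits, $j$ is one digit, and $r$ has $d+1$ digits. If that entry is occupied, let $\operatorname{next}_d(a,j,r)$ be digit $d+1$ of its destination. Then
\begin{equation}
\label{eq:push}
Y_{d+1}(a,z,r,b)\iff\exists j\,\bigl(\operatorname{next}_d(a,j,r)=z\ \wedge\ Y_d(a,j,r,b)\bigr).
\end{equation}
At most one $j$ satisfies the first conjunct, because $\pi_{d+1}$ is injective. This is a local step. Dropping the destination field from $Y_s$ completes the push.

For the pull, set $Z_s=Z$. For $d=s-1,\dots,0$, at the occupied positions of $Y_d$, set
\begin{equation}
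\label{eq:pull}
Z_d[a,j,r]=Z_{d+1}\bigl[a,\operatorname{next}_d(a,j,r),r\bigr].
\end{equation}
These are local steps, and $Z_d[\pi_d(i)]=Z[\rho(i)]$ by downward induction. Index $i$ outputs $Z_0[i,\rho(i)\bmod B]$.
\end{proof}

\begin{lemma}[Stable sorting with gaps]
\label{lem:sort}
Let $X$ be an $s$-array with at most $B^{s-1}$ occupied entries, each having a label in $[B^u]$. A program of width $s+O(1)$ and depth $O(su)$ moves the records into an $s$-array in which they are ordered by label, with ties in their original order. Within the same bounds, any data attached to their new positions can be pulled back to their old positions.
\end{lemma}

\begin{proof}
Assume $B\ge10^{s+1}$. For $e=0,\dots,u-1$, do the following. Form the $(s+1)$-array $X'$ with $X'[z,i]=X[i]$ if digit $e$ of the label of $X[i]$ is $z$, and empty otherwise. Here $z$ is the most significant index digit. Compact $X'$ by Lemma~\ref{lem:compact}. All destinations are below $10^{s+1}B^{s-1}\le B^s$, so the result restricts to an $s$-array, which replaces $X$.

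Each pass sorts stably by digit $e$, so the $u$ passes sort stably by label. To pull data back through one pass, apply the pull of Lemma~\ref{lem:compact}, and let index $i$ read position $(z,i)$ for its own digit $z$. Do this for the passes in reverse order.
\end{proof}

\subsection{The deterministic program}

\begin{proof}[Proof of Theorem~\ref{thm:ema}, part 1]
Form an $(s+2)$-array with the query $q_i$ at position $i$ and the pair $(\kappa_j,\nu_j)$ at position $B^s+j$. Label each record by its query or key. At most $2B^s\le B^{s+1}$ entries are occupied, so Lemma~\ref{lem:sort} applies.

After sorting, the records with a given label appear as all the queries, followed by all the keys in increasing order of $j$. So if a query has a match, the first key record on its right is the required one. If it has none, that record is absent or has another label.

We find this record using the tree of blocks. Let $F_d[a]$ be the first key record in the level-$d$ block $a$, if there is one. Then $F_{d+1}[a]$ is the first nonempty entry among the $F_d[aB+j]$. Let $G_d[a]$ be the first key record to the right of the block. It is empty at the root. Below the root, $G_d[aB+j]$ is the first nonempty $F_d[aB+j']$ with $j'>j$, or $G_{d+1}[a]$ if there is none. Both recurrences take $O(s)$ local steps.

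The query at position $p$ compares its label with that of $G_0[p]$, and takes the value or $\bot$ accordingly. Finally, pull the answers back by Lemma~\ref{lem:sort}.
\end{proof}

\subsection{The randomized circuit}

\begin{proof}[Proof of Theorem~\ref{thm:ema}, part 2]
Let $h$ be a uniformly random $\mathbb F_2$-linear map from $u\ell$ bits to $(s+1)\ell$ bits. Each bit of $h(x)$ is a parity of $u\ell$ conjunctions. Splitting the parity into groups of about $\sqrt{u\ell}$ terms computes $h(x)$ in absolute constant depth, with at most $B$ wires for large $B$. Attach to every key and query its hash and its index.

Route the keys as in \eqref{eq:push}, with the hash as destination. When several records compete for a position, keep the one from the least child $j$. Call the resulting arrays $K_0,\dots,K_s$. Route the queries separately in the same way, obtaining $Q_0,\dots,Q_s$. A record at position $(a,r)$ of $K_d$ or $Q_d$ comes from the level-$d$ block $a$ and has hash congruent to $r$ modulo $B^{d+1}$.

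Now set $Z_s=K_s$ and apply \eqref{eq:pull}, with $\operatorname{next}_d$ read from $Q_d$. Token $i$ reads $Z_0[i,h(q_i)\bmod B]$, and accepts this record only if its key equals $q_i$. All of this takes $O(s)$ local steps.

Call $(i,x)$ \emph{isolated} if, for every $d\le s$, no key or query $x'\ne x$ in the level-$d$ block of $i$ has $h(x')\equiv h(x)\pmod{B^{d+1}}$. A fixed pair fails to be isolated with probability at most
\[
\sum_{d=0}^s 2B^d/B^{d+1}=2(s+1)/B .
\]
Suppose $q_i=x$, and $j$ is least with $\kappa_j=x$. If $(j,x)$ is isolated, every competitor of record $j$ has key $x$ and a larger index, so it comes from a later child. Thus record $j$ reaches $K_s[h(x)]$. If $(i,x)$ is isolated, every position on the route from $i$ to $h(x)$ holds a query equal to $x$, so token $i$ receives $K_s[h(x)]$. Hence token $i$ accepts record $j$ with probability at least $1-4(s+1)/B$.

Run $(\gamma+2)s$ independent copies in parallel. Each token outputs the value of its accepted record of least index, or $\bot$ if it accepted none. Comparing all pairs of copies does this in constant depth. A query without a match is always answered correctly. The probability of any error is at most $N\bigl(4(s+1)/B\bigr)^{(\gamma+2)s}$, which is at most $N^{-\gamma}$ for large $B$.
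\end{proof}

\section{Almost linear circuits can simulate PRAMs}
\label{app:circuits}

From now on, constants in width and depth bounds may depend on the simulated machine, but not on $s$ or $u$.

Suppose $2H\le B^{s-1}$ and words have at most $u$ digits, where $u\ge s+1$. We represent a configuration by two $s$-arrays. The \emph{processor array} holds the registers of processor $i$ at position $i$. The \emph{memory array} holds address-value pairs with distinct addresses, in any positions. Only input cells and cells already written are listed, and unlisted cells contain zero. Thus there are at most $2H$ pairs.

\begin{lemma}[One step]
\label{lem:step}
A program of width $s+O(1)$ and depth $O(su)$ maps any representation of a configuration to a representation of the next one.
\end{lemma}

\begin{proof}
For the reads, apply Theorem~\ref{thm:ema} with the requested addresses as queries and the memory array as key-value pairs. Treat $\bot$ as zero. The update of the registers is a local step, by Fact~\ref{fact:short}.

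For the writes, form an $(s+1)$-array listing the write requests in processor order, followed by the old memory array. Each record uses its address as both query and key, and its index as value. Apply Theorem~\ref{thm:ema}, and keep the records that receive their own index. For each address, this keeps the winning request if there is one, and the old pair otherwise.

At most $2H\le B^{s-1}$ records remain. Lemma~\ref{lem:compact} moves them to positions below $10^{s+1}B^{s-1}\le B^s$, which gives the new memory array. If the machine had already halted, output the old arrays instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Let $s+c_0$ bound the width in Lemma~\ref{lem:step}, with $c_0\ge c+1$. Take $s=1+\ceil{(c_0+1)/\eps}$, and let $B$ be the least power of two with $B^{s-1}\ge2H$. Since $H\ge n$, we can take $u=O(s)$. One step becomes a circuit of depth $O(s^2)$ with
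\[
O(B^{s+c_0})=O\bigl(H^{(s+c_0)/(s-1)}\bigr)=O(H^{1+\eps})
\]
wires. The initial arrays consist of constants and input bits. Stack $t$ copies of the step.

For the randomized version, use part 2 of Theorem~\ref{thm:ema} for the two exact matches. Compaction already has depth $O(s)$, so the step has depth $O(s)$. Choose $\gamma$ so that $2t\,n^{-\gamma}\le1/n$, and take a union bound.
\end{proof}

\section{Few variables can simulate PRAMs}
\label{app:logic}

We first show how to pack digits into variables over $[n]$, and then apply this to Lemma~\ref{lem:step}.

\subsection{Changing the universe}

Fix $v\ge3$ and an integer $\lambda$ with $2^\lambda\ge v$. For large $n$, define
\[
\mu=\floor{\log(n-1)},\quad a=\floor{\log\mu}-\lambda,\quad \ell=2^a,\quad B=2^\ell,\quad f=\floor{\mu/\ell}.
\]
Then $B$ tends to infinity with $n$, and
\begin{equation}
\label{eq:base}
2^\lambda\le f<2^{\lambda+1},\qquad B^f<n\le B^{f+1}.
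\end{equation}
Let $\mathcal A$ be a structure on $[n]$ whose input relations have arity at most $v-2$. Its \emph{digit structure} $\mathcal A^\downarrow$ has universe $[B]$. For each input relation $E$ of arity $r$, it has a relation $E^\downarrow$ of arity $r(f+1)$, consisting of the base-$B$ expansions of the tuples of $E$.

The \emph{slots} of a tuple $\bar x\in[B^f]^{v-1}$ are its $(v-1)f$ digits, in a fixed order that ends with those of $x_{v-1}$. If $R$ is a relation on $[B]$ of arity $m<(v-1)f$, let $R^*$ be the set of $\bar x\in[B^f]^{v-1}$ whose first $m$ slots form a tuple of $R$.

\begin{lemma}[Packing]
\label{lem:pack}
Fix a value of $f$. Let $\varphi(R,\bar\xi)$ be a formula about $\mathcal A^\downarrow$ of width less than $(v-1)f$. There is a $v$-variable formula $\varphi^*$ with the following property, for all large $n$ giving this value of $f$. If $\varphi$ defines $S$ in $(\mathcal A^\downarrow,R)$, then $\varphi^*$ defines $S^*$ in $(\mathcal A,R^*)$. If $\varphi$ is positive in $R$, then $\varphi^*$ is positive in $R^*$.
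\end{lemma}

\begin{proof}
\emph{Numerical predicates.}
Each definition in this paragraph has width at most three, and so does the result of substituting them into one another. The element $\mu$ is the largest $p$ with $\exists x\,\BIT(x,p)$. The element $\floor{\log\mu}$ is the largest $j$ with $\BIT(\mu,j)$. A fixed number of successor or predecessor steps then defines $a+m$, for any constant $m$. For a constant $e\le f$, let
\begin{align*}
D_e(p)&:\Leftrightarrow\forall j\ge a\ \Bigl(\BIT(p,j)\leftrightarrow\bigvee_{m:\ \text{bit $m$ of $e$ is }1}j=a+m\Bigr),\\
\mathrm{Off}(p,p')&:\Leftrightarrow\forall j<a\ \bigl(\BIT(p,j)\leftrightarrow\BIT(p',j)\bigr).
\end{align*}
These say that $\floor{p/\ell}=e$ and that $p\equiv p'\pmod\ell$. Next, let
\begin{align*}
\mathrm{Same}_e(y,x)&:\Leftrightarrow\forall p\,\bigl(\neg D_e(p)\to(\BIT(y,p)\leftrightarrow\BIT(x,p))\bigr),\\
\mathrm{Eq}_{e,e'}(y,x)&:\Leftrightarrow\forall p\,\Bigl(D_e(p)\to\bigl(\BIT(y,p)\leftrightarrow\exists p'\,(D_{e'}(p')\wedge\mathrm{Off}(p,p')\wedge\BIT(x,p'))\bigr)\Bigr).
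\end{align*}
The first says that $y$ and $x$ agree outside digit $e$. The second says that digit $e$ of $y$ equals digit $e'$ of $x$. Its width is three because $y$ is not free under $\exists p'$.

\emph{Operations on digits.}
For a formula $\psi(x_1,\dots,x_{v-1})$, consider
\begin{equation}
\label{eq:assign}
\exists y\,\bigl(\mathrm{Same}_e(y,x_i)\wedge\theta\wedge\exists x_i\,(x_i=y\wedge\psi)\bigr).
\end{equation}
With $\theta=\mathrm{Eq}_{e,e'}(y,x_j)$, this evaluates $\psi$ after copying digit $e'$ of $x_j$ into digit $e$ of $x_i$. With $\theta=\forall p\,(D_e(p)\to\neg\BIT(y,p))$, it sets that digit to zero. With $\theta$ true, it quantifies over that digit. If $e<f$ and $x_i<B^f$, all $B$ choices of the digit give elements of $[n]$, by \eqref{eq:base}. If $\psi$ has width at most $v$, so does \eqref{eq:assign}, and $\psi$ occurs positively in it.

\emph{Translation.}
Rename the variables of $\varphi$ so that each is a slot, with $\bar\xi$ in the first slots. The last slot is unused and serves as a spare. Translate Boolean connectives directly and quantifiers by \eqref{eq:assign}, writing $\forall$ as $\neg\exists\neg$.

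At an atom, we can move its arguments to any prescribed distinct slots other than the spare. First put one occurrence of each distinct argument in place by transpositions, each made of three copies through the spare. Then fill in repeated arguments by copies. There are three kinds of atoms.
\begin{itemize}
\item For an atom of $R$, move the arguments to the first slots and evaluate $R^*(x_1,\dots,x_{v-1})$.
\item For $=$, $<$, or $\BIT$, move the two arguments to digit $0$ of $x_1$ and of $x_2$. Set the other digits of these variables to zero, and evaluate the same predicate on $x_1,x_2$.
\item For $E^\downarrow$, where $E$ has arity $r\le v-2$, move the low $f$ digits of the $i$-th argument of $E$ into $x_i$, for each $i\le r$. At the same time, move the $r<f$ leading digits into $x_{v-1}$. Then copy each leading digit into digit $f$ of its $x_i$, and evaluate $E(x_1,\dots,x_r)$. If an assembled number would be at least $n$, then \eqref{eq:assign} has no witness. The formula is then false, as is the atom.
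\end{itemize}
By induction on $\varphi$, the translation is correct on $[B^f]^{v-1}$. Finally, conjoin the condition that digit $f$ of every $x_i$ is zero. The polarity of each occurrence of $R$ is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logic}}

Since $v>\alpha+1$, we have $v\ge3$. The input has $O(n^\alpha)$ cells, so its relations have arity at most $\floor{\alpha}\le v-2$. We add the definable unary relation $\{n-1\}$ to the input.

By \eqref{eq:base}, $f$ takes finitely many values, and the three-variable sentence $D_f(\mu)$ identifies each. We may therefore construct one formula for each value, and take their disjunction guarded by these sentences. We may also ignore finitely many small inputs, since a finite ordered structure with these arities is characterized by a $v$-variable sentence.

Fix $f$ and put $s=\ceil{\alpha(f+1)}+2$. For large $n$ we have $2H\le B^{s-1}$, and words have a constant number of digits. In the bounds below, $O(1)$ depends on neither $\lambda$ nor $f$.

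\paragraph{Initialization.}
A program of width $s+O(1)$ defines the initial configuration in $\mathcal A^\downarrow$. It reads the bits of $n-1$ from the added relation, using width $f+O(1)$. Each entry of the processor array is then a fixed logspace function of its index and $n$.

In the memory array, give each tuple of each input relation $E$ its own position. The position consists of one digit naming $E$, the digits of the tuple, and padding zeros; at most $\alpha(f+1)+1\le s$ digits are needed. If the tuple is in $E^\downarrow$, store its address with value $1$. The address is a fixed logspace function of the position, $n$, $\ell$, and $f$. All other entries are empty.

\paragraph{Part 1.}
Encode a configuration by one relation $C$ of arity $s+2$, whose first digit is a tag. The tags distinguish the two arrays and three flags: \emph{accepted} (tag $0$), \emph{halted}, and \emph{started}. A flag is on if its tag, followed by zeros, is in $C$.

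Let $\Phi(C)$ define the initial configuration if the started flag is off, and $C$ itself if the machine has started and halted. Otherwise it defines the next configuration, by Lemma~\ref{lem:step}, with the flags updated. Then $\Phi$ has width $s+O(1)$. The sequence $C_0=\emptyset$, $C_{\tau+1}=\Phi(C_\tau)$ reaches its halted fixed point at some stage $\tau_*\le t+1$. The fixed point contains the zero tuple exactly when the machine accepts.

Since $\alpha<v-1$ and $f\ge2^\lambda$, a sufficiently large constant $\lambda$ gives
\[
s+O(1)\le\alpha f+O(1)<(v-1)f .
\]
Lemma~\ref{lem:pack} then gives a $v$-variable iteration whose stages are the $C_\tau^*$.

\paragraph{Part 2.}
We make the iteration positive by recording each stage and its complement with a time stamp. Let $g=\ceil{\beta(f+1)}+1$, so that $\tau_*<B^g$ for large $n$. We define a relation $Q(z,\tau,\bar\xi)$, where $z$ is a digit and $\tau$ has $g$ digits. For $\tau\le\tau_*$, its \emph{layer} $\tau$ is meant to satisfy
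\[
Q(1,\tau,\cdot)=C_\tau,\qquad Q(2,\tau,\cdot)=[B]^{s+2}\setminus C_\tau .
\]
Put $\Phi$ and $\neg\Phi$ in negation normal form. Replace each positive literal $C(\bar\zeta)$ by $Q(1,\tau-1,\bar\zeta)$, and each negative literal $\neg C(\bar\zeta)$ by $Q(2,\tau-1,\bar\zeta)$. Call the results $\Phi_1$ and $\Phi_2$. The positive definition of $Q$ is the disjunction of the rules
\begin{align*}
Q(2,0,\bar\xi)&\Leftarrow\text{true},\\
Q(z,\tau,\bar\xi)&\Leftarrow\tau>0\ \wedge\ Q(2,\tau-1,\text{halted})\ \wedge\ \Phi_z(\tau,\bar\xi)\qquad(z=1,2),\\
Q(0,0,\bar0)&\Leftarrow\exists\tau\ Q(1,\tau,\text{accepted}).
\end{align*}
Referring to $\tau-1$ costs only $O(1)$ extra variables. Take a disjunction over the lowest nonzero digit of $\tau$. Use one variable for the predecessor of that digit, and one more, equal to $B-1$, for all the lower digits. Hence the width is $s+g+O(1)$.

The second rule produces nothing in layer $\tau$ until layer $\tau-1$ is present and shows that the machine has not halted. By induction, stage $m+1$ contains exactly the layers $0,\dots,\min(m,\tau_*)$, each complete and correct. The fixed point is reached by stage $\tau_*+2$, and it contains the zero tuple exactly when the machine accepts.

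Finally, $s+g+O(1)\le(\alpha+\beta)f+O(1)<(v-1)f$ for a sufficiently large $\lambda$. Lemma~\ref{lem:pack} applies and preserves positivity. \qed

\section{Polynomial overhead is necessary}
\label{app:lower}

The \emph{average sensitivity} of a Boolean function $F$ is $\sum_b\Pr_x[F(x)\ne F(x\oplus e_b)]$, where $x$ is uniform and $b$ ranges over the input bits.

\begin{fact}[\citealp{Bop97}]
\label{fact:boppana}
For fixed $d$, a function computed by a circuit of depth $d$ and size $S\ge2$ has average sensitivity $O((\log S)^{d-1})$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the circuit have $S$ wires. We may assume $S\le N^2$. Choose independently a uniform input $x$, a uniform ordered pair $i\ne j$ of indices, and a uniform word $y$. Let $x^i$, $x^j$, and $x^{ij}$ be obtained from $x$ by writing $y$ at position $i$, at position $j$, and at both.

The input $x^{ij}$ always has two equal words, while $x$ has two equal words with probability at most $1/N$. So the acceptance probabilities on these inputs differ by at least $1/3-1/N$. Fixing the random bits and removing constants gives, for large $N$, a deterministic circuit $C$ with
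\begin{equation}
\label{eq:distinguish}
\Pr[C(x)\ne C(x^{ij})]\ge1/4 .
\end{equation}

Let $D=N^{1/(2d)}/\log N$. Call a node (a gate or an input bit) \emph{heavy} if it is the output or is incident to more than $D$ wires, and \emph{light} otherwise. There are at most $2S/D+1$ heavy nodes.

\paragraph{One new word rarely affects a heavy node.}
A wire is \emph{controlling} if it carries $1$ into an OR gate or $0$ into an AND gate. Order the incoming wires of each gate. The \emph{signature} of a gate is the index of its first controlling wire, or ``none''. The signature of an input bit is its value. In either case the signature determines the value of the node.

A signature has $O(\log N)$ bits, and each bit $F$ is computed by a circuit of depth $d+1$ and polynomial size. Resampling word $i$ one bit at a time, and averaging over $i$, shows that $\Pr[F(x)\ne F(x^i)]$ is at most the average sensitivity of $F$ divided by $N$. The same holds for $x^j$. By Fact~\ref{fact:boppana} and a union bound, every heavy node has the same signature on $x$, $x^i$, and $x^j$, except with probability
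\begin{equation}
\label{eq:signature}
O\bigl((S/D+1)(\log N)^{d+1}/N\bigr).
\end{equation}

\paragraph{Two words rarely meet at a light node.}
Call $i$ and $j$ \emph{linked} if some node is reachable from a bit of word $i$ and from a bit of word $j$, along directed paths consisting entirely of light nodes. Such paths reach at most $2D^d$ nodes from a given node, in either direction. So each $i$ is linked to at most $4wD^{2d}$ indices. Our random pair is therefore linked with probability $O(1/\log N)$.

\paragraph{Otherwise the output does not change.}
Suppose $i$ and $j$ are not linked, and every heavy node has the same signature on $x$, $x^i$, and $x^j$. We show, in topological order, that every heavy node has the same value on $x^{ij}$ as on these three inputs. For an input bit this is immediate, since its value on $x^{ij}$ is its value on $x^i$ or on $x^j$.

Let $g$ be a heavy gate, and let $p$ be a node feeding it. If $p$ is heavy, it has the same value on all four inputs, by induction. If $p$ is light, its value is determined by earlier heavy nodes and by the input bits that reach $p$ along light paths. Since $i$ and $j$ are not linked, these bits avoid word $j$ or avoid word $i$. In the first case $p(x^{ij})=p(x^i)$, and in the second $p(x^{ij})=p(x^j)$.

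Thus every wire into $g$ has, on $x^{ij}$, its value on $x^i$ or its value on $x^j$. If the common signature of $g$ is ``none'', no wire is controlling on $x^{ij}$. Otherwise the wire it names is controlling on both $x^i$ and $x^j$, and hence on $x^{ij}$. In both cases the value of $g$ is unchanged, which completes the induction.

The output is heavy, so $C(x)=C(x^{ij})$ under these two conditions. Comparing \eqref{eq:distinguish} with \eqref{eq:signature} gives
\[
\frac14\le O\!\left(\frac{(S/D+1)(\log N)^{d+1}}{N}\right)+O\!\left(\frac1{\log N}\right).
\]
Hence $S=\Omega\bigl(ND/(\log N)^{d+1}\bigr)=\Omega\bigl(N^{1+1/(2d)}/(\log N)^{d+2}\bigr)$.
\end{proof}

\end{document}
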